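# An Approximation Dichotomy for Winning Probabilities in Elections with Independent Random Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiplicative approximation of a candidate's probability of winning when voters attend independently, each with a given probability. We classify all pure positional scoring rules. Five have a fully polynomial-time randomized approximation scheme (FPRAS): plurality, veto, 2-approval, 2-veto and $(2,1,\dots,1,0)$. Unless $\mathsf{NP}=\mathsf{RP}$, no other has one, even when all attendance probabilities are $1/2$ or $1$. The algorithms for 2-approval and 2-veto use the recently announced FPRAS for perfect matchings in general graphs. For several families of rules, including $k$-approval for $k\ge3$, Borda, Condorcet and Maximin, hardness persists when every probability is $1/2$. Finally, unless $\mathsf{NP}=\mathsf{RP}$, the probability of *losing* under Maximin has no FPRAS, again when every probability is $1/2$. These results answer the questions on approximation posed by Imber and Kimelfeld.

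## 1 Introduction

The outcome of an election depends on who takes part as well as on what the voters prefer. Computational social choice has studied uncertainty of both kinds [2, 14, 25]. For scoring rules, its most complete results are dichotomies that determine the complexity of a problem for every *pure* rule, that is, every rule whose vectors grow by inserting one entry at a time. Such dichotomies are known for possible winners [3, 4] and for control by adding voters [15].

We consider the model of Imber and Kimelfeld [17], in which each voter has a known ranking and attends independently with a known probability. They showed that the probability of winning is computable in polynomial time for plurality and veto, and is #P-hard for many other rules. They ruled out multiplicative approximation in the cases where they could show that testing the probability for zero is NP-hard. They left open whether $k$-approval and $k$-veto have an FPRAS, what happens for $(2,1,\dots,1,0)$ and the other pure rules, whether hardness requires voters who surely attend, and whether the probability of losing under Maximin has an FPRAS.

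**Table 1.** Approximability results. A star marks a result of [17], which also proves first-row hardness for Borda and for $R(f,\ell)\ne R(1,1)$.

| Problem | plurality, veto | 2-approval, 2-veto, $R(1,1)$ | $k$-approval ($k\ge3$), Borda, other $R(f,\ell)$ | other pure rules | Condorcet | Maximin |
|---|---|---|---|---|---|---|
| $\Pr[\text{win}]$ | exact\* | FPRAS [Thm. 3] | hard [Thm. 10] | hard [Thm. 10] | hard\* | hard\* |
| $\Pr[\text{win}]$, all $p_i=\frac12$ | exact\* | FPRAS [Thm. 3] | hard [Thm. 12] | partly covered [Thm. 12] | hard [Thm. 13] | hard [Thm. 13] |
| $\Pr[\text{lose}]$ | exact\* | FPRAS\* | FPRAS\* | FPRAS\* for polynomial scores | FPRAS\* | hard [Thm. 14] |

Table 1 shows our results. The main one is a dichotomy (Corollary 11). Assuming $\mathsf{NP}\ne\mathsf{RP}$, a pure rule has an FPRAS exactly when, after normalization, each ballot changes at most two scores, each by one point. We place no polynomial bound on the scores. Under a somewhat stronger complexity assumption, purity can be dropped too. The boundary differs from that of the zero test. For example, zeroness is easy for 3-approval [17], as is control by adding voters [15], yet the probability of winning cannot be approximated.

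We then remove the sure voters from the reductions. This shows that approximately counting the sets of voters that elect a given candidate is hard for Borda, Condorcet, Maximin and many other rules. This part is not a full classification, and in particular it does not cover $k$-veto. Lastly, we show that the FPRAS for losing in [17] cannot be extended to Maximin.

The tractable rules lead to weighted counting of degree-constrained subgraphs. Huang, Lu and Zhang [16] gave an FPRAS for $b$-matchings with $b\le7$ and for $b$-edge covers with $b\le2$. Chen and Gu [9] allowed every $b$ on graphs of bounded degree. Recent mixing bounds avoid the degree restriction [7, 20], but depend on the magnitude of the edge weight. Elections require arbitrary capacities, parallel edges and individual weights given in binary. Related bipartite counting problems are treated in [8, 22].

Our algorithm runs a Markov chain on score vectors and computes its transitions by counting perfect matchings. This design follows the planar monomer–dimer algorithm of Alimohammadi, Anari, Shiragur and Vuong [1]. The analysis combines a signed version of the coupling in [9] with a variance recursion used for the Kac walk [5, 6]. On the hardness side, the closest work is the control dichotomy [15]. Its reductions can use a bound on the number of added voters, which our model does not provide.

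Section 2 gives definitions. Section 3 presents the FPRAS, and Section 4 completes the dichotomy. Section 5 treats uniform attendance, Section 6 treats losing under Maximin, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Voting Rules

There are $m$ candidates and $n$ voters, and each voter ranks all candidates. A *positional scoring rule* specifies a nonincreasing, nonconstant integer vector $s_m$ for each $m\ge2$, computable in time polynomial in $m$. A ballot gives $s_m(j)$ points to the candidate in position $j$. All candidates of maximum total score win.

The rule $k$-approval gives one point to each of the first $k$ positions, and $k$-veto gives one point to all but the last $k$. Borda has the vector $(m-1,\dots,0)$. The vector of $R(f,\ell)$ consists of $f$ twos, then ones, then $\ell$ zeros.

Two vectors are *equivalent* if they differ by a positive scaling and an additive constant. Equivalent vectors elect the same candidates. A rule is *pure* if, for every $m$, deleting some entry of $s_{m+1}$ leaves a vector equivalent to $s_m$.

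We call a vector *simple* if it is equivalent to a vector over $\{-1,0,1\}$ with at most two nonzero entries. The simple vectors are those of plurality, veto, 2-approval, 2-veto and $R(1,1)$. Deleting an entry preserves simplicity. Hence, if a pure rule has a nonsimple vector, all its later vectors are nonsimple. If all its vectors are simple, then the numbers of entries $1$ and $-1$ are nondecreasing for $m\ge5$, so the rule eventually coincides with one of these five.

Let $N(a,b)$ be the number of voters who prefer $a$ to $b$. A candidate $a$ is a *Condorcet winner* if $N(a,b)>N(b,a)$ for all $b\ne a$, and a *weak Condorcet winner* if these inequalities hold weakly. The Condorcet rule elects the Condorcet winner if there is one, and nobody otherwise. Maximin elects the candidates $a$ that maximize $\min_{b\ne a}N(a,b)$.

A rule is *weak-Condorcet consistent* if it elects exactly the weak Condorcet winners whenever there are any. Maximin is such a rule.

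### 2.2 Random Attendance and Approximation

The input consists of the rankings, rational probabilities $p_1,\dots,p_n$ written in binary, and a candidate $c$. Voter $i$ attends with probability $p_i$, independently of the others, and the rule is applied to those who attend. We write $\Pr[\text{win}]$ for the probability that $c$ wins, and $\Pr[\text{lose}]=1-\Pr[\text{win}]$. A voter with $p_i=1$ is *sure*.

An FPRAS returns an estimate of relative error at most $\epsilon$, with probability at least $1-\delta$, in time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$. We call a function *hard to approximate* if there is a constant $\kappa>0$ such that, unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm approximates it within a factor $2^{L^\kappa}$ on inputs of length $L$. We use the standard fact that $\mathsf{NP}\subseteq\mathsf{BPP}$ implies $\mathsf{NP}=\mathsf{RP}$.

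### 2.3 Matching Problems

We use two results on matchings.

**Theorem 1** ([21]). *There is an FPRAS for the number of perfect matchings of an arbitrary simple graph.*

Reference [21] is a 2026 preprint. The bipartite case, including nonnegative edge weights, is due to Jerrum, Sinclair and Vigoda [18]. We need the general case only for 2-approval and 2-veto.

An instance of *3-dimensional matching* (3DM) consists of disjoint sets $X,Y,Z$ of size $q$ and a set $E\subseteq X\times Y\times Z$. A *matching* is a set of pairwise disjoint triples of $E$.

**Theorem 2** (Petrank [23]). *There are constants $B$ and $\gamma>0$ such that, among 3DM instances in which every element lies in at most $B$ triples, it is NP-hard to distinguish those with a matching of size $q$ from those in which every matching has size at most $(1-\gamma)q$.*

We call these *yes-instances* and *no-instances*. Note that $|E|\le Bq$. We may assume that $q$ exceeds any fixed constant.

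## 3 Approximate Winning Probability

**Theorem 3.** *If all but finitely many vectors of a positional scoring rule are simple, then $\Pr[\mathrm{win}]$ has an FPRAS.*

For the finitely many exceptional values of $m$, there are polynomially many possible score vectors, and dynamic programming gives the exact answer. Plurality and veto are solved exactly in [17].

In the remaining cases, after normalization, voter $i$ contributes a vector $a_i\in\{-1,0,1\}^m$ with exactly two nonzero entries. Discard the voters with $p_i=0$, and let $o$ be the total contribution of the sure voters. The score vector is
$$S=o+\sum_i x_ia_i\in\{-n,\dots,n\}^m,$$
where $x_i$ indicates the attendance of the uncertain voter $i$. Let $P(y)=\Pr[S=y]$. Every event of positive probability has probability at least $\mu=\prod_i\min(p_i,1-p_i)$, where the product is over the uncertain voters.

### 3.1 The Probability of a Score Vector

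**Lemma 4.** *There is an FPRAS for $P(y)$, given $y$.*

*Proof.* We use Tutte's gadget [24]. For each nonzero entry $a_i(v)$, create a vertex called a *port* of $v$. Its *literal* is $x_i$ if $a_i(v)=1$, and $1-x_i$ otherwise. Suppose that $v$ has $d_v$ ports, of which $d_v^-$ are negative. Then $S_v=y_v$ means that exactly $k_v=y_v-o_v+d_v^-$ of their literals are true.

If some $k_v$ lies outside $[0,d_v]$, then $P(y)=0$. Otherwise, add $d_v-k_v$ inner vertices for each $v$, joined to all ports of $v$ by edges of weight one. Connect the two ports of voter $i$ as follows.

- If both are positive, join them by an edge of weight $p_i/(1-p_i)$.
- If both are negative, join them by an edge of weight $(1-p_i)/p_i$.
- Otherwise, add a vertex joined to the positive port with weight $p_i$ and to the negative port with weight $1-p_i$.

In a perfect matching, declare a literal false when its port is matched to an inner vertex. This defines an attendance vector with $S=y$, and each such vector arises from exactly $\prod_v(d_v-k_v)!$ perfect matchings. Thus the total weight of the perfect matchings is a known positive multiple of $P(y)$. For $R(1,1)$ the graph is bipartite, and [18] applies.

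In general, multiply all weights by a common denominator. For an edge $uv$ of integer weight $W$, take an acyclic digraph of size $O(\log 2W)$ with exactly $W$ paths from a source $u$ to a sink $v$. Such a digraph is obtained by repeated doubling. Subdivide its arcs, split each internal vertex into an entry and an exit joined by an edge, and turn each arc into an edge from an exit to an entry.

In a matching that covers the internal vertices, the arcs used form either the empty set or a path from $u$ to $v$. So this gadget can replace the weighted edge, and Theorem 1 applies. ∎

### 3.2 A Markov Chain on Score Vectors

Exponentially many score vectors can make $c$ win, so we must sum over them by sampling. Let $g_1,\dots,g_m:\mathbb Z\to\mathbb R_{>0}$ be log-concave, meaning that $g_v(k+1)/g_v(k)$ is nonincreasing in $k$. Reweight the attendance distribution by $\prod_v g_v(S_v)$, and let $\pi_o$ be the resulting distribution of $S$. This definition makes sense for every offset $o\in\mathbb Z^m$. Let $e_u$ denote the $u$th unit vector.

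The next lemma adapts the coupling of Chen and Gu [9].

**Lemma 5.** *For all $o$ and $u$, there is a coupling of $S\sim\pi_o$ and $S'\sim\pi_{o+e_u}$ in which $\|S-S'\|_1\le1$ always.*

*Proof.* We use induction on the number of uncertain voters. Replacing $x_i$ by $1-x_i$ negates $a_i$ and adds the same vector to both offsets. We may therefore assume that $a_i(u)\ge0$ for all $i$.

Let $J=\{i:a_i(u)=1\}$. If $J$ is empty, the two attendance distributions coincide, and we use the same attendance vector on both sides.

Otherwise, let $D=\sum_{i\in J}x_i$. The second attendance distribution is the first reweighted by $g_u(o_u+D+1)/g_u(o_u+D)$, which is nonincreasing in $D$. Hence the expectation of $D$ does not increase. Some $i\in J$ is therefore at most as likely to attend on the second side as on the first. Couple its two indicators so that $x_i'\le x_i$, and condition on their values.

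If $x_i=x_i'$, the remaining instances have offsets that differ by $e_u$. If $(x_i,x_i')=(1,0)$, their offsets are $o+a_i$ and $o+e_u$. These differ by $\pm e_v$, where $v$ is the other nonzero coordinate of $a_i$. In both cases the induction hypothesis applies, after exchanging the sides if necessary. ∎

**Lemma 6.** *Let $\pi$ be $\pi_o$ conditioned on feasible values for the coordinates outside a set $F$, where $|F|\ge2$. For every function $f$,*
$$\operatorname{Var}_\pi f\le\sum_{\{u,v\}\subseteq F}\mathbb E_\pi\operatorname{Var}_\pi\bigl(f\mid (S_w)_{w\ne u,v}\bigr).$$

*Proof.* Let $u\in F$, and let $k<k'$ be possible values of $S_u$. We first couple $\pi(\cdot\mid S_u=k')$ and $\pi(\cdot\mid S_u=k)$ so that
$$\sum_{v\ne u}|S_v-S_v'|\le k'-k. \tag{1}$$

Let $\tau_v$ be the fixed value of each $v\notin F$, and put $\tau_u=k'$. For these coordinates, replace $g_v(j)$ by $\eta^{|j-\tau_v|}$, where $0<\eta<1$. Composing $k'-k$ couplings from Lemma 5 couples the offsets $o$ and $o+(k'-k)e_u$ within distance $k'-k$. As $\eta\to0$, the distributions of the coordinates other than $u$ converge to the two required conditional distributions. A subsequential limit of the couplings satisfies (1).

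Next, consider the orthogonal projections $Q_uf=\mathbb E_\pi[f\mid S_u]$ on functions of mean zero. Let $f$ be an eigenfunction of $\sum_{u\in F}Q_u$ with eigenvalue $\theta>0$, and put $\varphi_u=Q_uf$. Then $\theta f=\sum_u\varphi_u$. Applying $Q_u$ gives
$$(\theta-1)\varphi_u(k)=\mathbb E_\pi\Bigl[\sum_{v\in F\setminus\{u\}}\varphi_v(S_v)\Bigm| S_u=k\Bigr].$$

Let $\Lambda$ be the largest Lipschitz constant of any $\varphi_v$ on the support of $S_v$. It is positive, since $f$ is not constant. By (1), the right side is $\Lambda$-Lipschitz in $k$. Hence $|\theta-1|\Lambda\le\Lambda$, so $\theta\le2$.

It follows that $\sum_{u\in F}\operatorname{Var}_\pi\mathbb E_\pi[f\mid S_u]\le2\operatorname{Var}_\pi f$ for every $f$. By the law of total variance,
$$(|F|-2)\operatorname{Var}_\pi f\le\sum_{u\in F}\mathbb E_\pi\operatorname{Var}_\pi(f\mid S_u). \tag{2}$$

We finish by induction on $|F|$. For $|F|=2$ the lemma is an equality. For larger $F$, apply the induction hypothesis to each term on the right of (2). Every pair then occurs $|F|-2$ times, and this factor cancels. ∎

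### 3.3 The Approximation Scheme

*Proof of Theorem 3.* Put $\lambda=\epsilon\mu/(10(2n+1))$. For $t\in\{-n,\dots,n\}$, define
$$g_c(k)=\lambda^{|k-t|},\qquad g_v(k)=\lambda^{\max(k-t,0)}\quad(v\ne c),\qquad Z_t=\sum_yP(y)\prod_vg_v(y_v).$$
These functions are log-concave. Their product is one when $c$ wins with score $t$, and is at most $\lambda$ otherwise. Therefore
$$0\le\sum_tZ_t-\Pr[\text{win}]\le\epsilon\mu/10 .$$

Since $\Pr[\text{win}]$ is either zero or at least $\mu$, it suffices to estimate each $Z_t$ with relative error $\epsilon/3$. We return zero if the estimated sum is below $\mu/2$, and the estimated sum otherwise.

Fix $t$. To sample from a distribution $\pi$ as in Lemma 6, repeatedly choose a uniformly random pair in $F$ and resample these two scores given all the others. This reversible chain has nonnegative eigenvalues, and its spectral gap is at least $1/\binom m2$ by Lemma 6. Every state has stationary probability at least $\mu\lambda^{2nm}$. So, from any state, the chain comes within total variation distance $\eta$ of $\pi$ after
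$$O\bigl(m^2(\log(1/\mu)+nm\log(1/\lambda)+\log(1/\eta))\bigr)$$
steps. Each step needs at most $(2n+1)^2$ values of $P$. By Lemma 4, we can simulate the whole run in polynomial time with any inverse-polynomial additional error. When no coordinate is fixed, any attendance vector supplies an initial state.

We now use the standard reduction from counting to sampling [19]. For $v=1,\dots,m$, sample $S_v$ conditioned on the values already chosen, and let $y_v$ be its most frequent value. With high probability, this value has conditional probability at least $1/(4n+2)$. Polynomially many samples estimate that probability with relative error $\epsilon/(30m)$. A sample with $S_v=y_v$ starts the next chain, and the last coordinate is handled directly by Lemma 4.

The product of these estimates approximates $\pi_o(y)$. We obtain $Z_t$ from the identity $Z_t=P(y)\prod_vg_v(y_v)/\pi_o(y)$ and one more use of Lemma 4. Taking a median of independent runs reduces the failure probability to $\delta$. ∎

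The 2-approval case of Theorem 3 in turn implies Theorem 1, so that dependence cannot be avoided. Given a graph $(U,E)$ with $|U|$ even, let a sure voter approve $c$ and a dummy. For each edge, let a voter approve its endpoints and attend with odds $W=2^{|E|+2}$. Then $c$ wins exactly when the attending edges form a matching. Consequently $(1+W)^{|E|}W^{-|U|/2}\Pr[\text{win}]$ is within $1/4$ of the number of perfect matchings.

## 4 Hardness of Approximation

We first prove hardness for an auxiliary problem, and then embed that problem in every sufficiently long nonsimple vector.

### 4.1 Load Systems

A *load system* consists of a set $U$ of elements, a *cap* $b_u$ for each element, and a list of *items*. Each item puts prescribed amounts on two or three distinct elements. Given a set of items, $\operatorname{load}(u)$ is the total amount that they put on $u$. The element is *overloaded* if $\operatorname{load}(u)>b_u$. The set is *feasible* if it overloads no element.

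The next two lemmas start from an instance of Theorem 2. They construct, in polynomial time, a system with $O(q)$ elements and items. The implicit constants do not depend on the amounts.

**Lemma 7.** *Consider either of the following choices of amounts and of a common cap $T$:*

- *(a) amounts $d_1\ge d_2\ge d_3\ge\frac23d_1>0$, with $T=d_1$;*
- *(b) amounts $\alpha>\beta>0$, with $T=\max(\alpha,2\beta)$.*

*We can construct a load system and an integer $K$ such that a yes-instance gives at least $K$ nonempty feasible sets, and a no-instance gives at most $8^{-q}K$ feasible sets. Every infeasible set overloads some element by at least $d_1/3$ in case (a), and by at least $\min(\beta,\alpha-\beta)$ in case (b).*

*Proof.* We define at most $6Bq$ item types and take $N$ copies of each, where $N$ is a constant with $N^{\gamma/2}\ge2^{6B+3}$.

In case (a), each triple is a type that puts $d_1,d_2,d_3$ on its three elements. Any two amounts sum to at least $T+d_1/3$. Thus a set is feasible exactly when its items are pairwise disjoint. Put $k^*=q$.

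In case (b), write $u\to v$ for the type that puts $\alpha$ on $u$ and $\beta$ on $v$. For each triple $(x,y,z)$, introduce four new elements $g,g',h,h'$ and the six types
$$x\to g,\quad y\to g,\quad z\to g',\quad g\to h,\quad g'\to h,\quad h\to h'.$$
An element that receives $\alpha$ together with another amount has load at least $\alpha+\beta=T+\min(\beta,\alpha-\beta)$. If there is no such element, then every type is used at most once. Each element then receives either $\alpha$ alone or at most two copies of $\beta$, so the set is feasible.

Suppose that a feasible set uses $j$ of the first three types of a triple. For $j=0$, it uses at most two of the last three. For $j\ge1$, it uses at most one of them, because one of $g\to h$ and $g'\to h$ is blocked and the other conflicts with $h\to h'$. So for $j=0,1,2,3$ it uses at most $2,2,3,4$ of the six types, respectively. This is at most $2+j/2$, plus a further $1/2$ when $j=3$.

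The values $j$ sum to at most $3q$, and the triples with $j=3$ form a matching. If this matching has size $q'$, then the set has at most $2|E|+3q/2+q'/2$ items. Conversely, a matching of size $q$ gives a feasible set of size $k^*=2|E|+2q$. Take the first three types and $h\to h'$ for each matched triple, and take $g\to h$ and $g'\to h$ for every other triple.

In both cases, put $K=N^{k^*}$. A yes-instance gives at least $K$ feasible sets of size $k^*$. In a no-instance, every feasible set has size at most $k^*-\gamma q/2$ and repeats no type. There are at most $2^{6Bq}N^{k^*-\gamma q/2}\le8^{-q}K$ such sets. ∎

**Lemma 8.** *Let the amounts be $(\alpha,\alpha,-\alpha)$, or $(\alpha,-\alpha,-\alpha)$, or $(\alpha,-\beta)$, where $\alpha,\beta>0$ and $\alpha\ne\beta$. We can construct a load system that has a feasible set for a yes-instance, and in which every set overloads at least $\gamma q/B$ elements for a no-instance. The caps are integer combinations of the amounts, with bounded coefficients.*

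*Proof.* Give cap $\alpha$ to the elements of $X\cup Y$.

For $(\alpha,\alpha,-\alpha)$, give cap $-\alpha$ to the elements of $Z$. Each triple $(x,y,z)$ has a *selector* item that puts these amounts on $x,y,z$, in this order.

For $(\alpha,-\beta)$ with $\alpha>\beta$, give cap $-\beta$ to the elements of $Z$. Each triple $(x,y,z)$ has a new element $g$ of cap $\max(0,\alpha-2\beta)$ and three items. Its selector puts $\alpha$ on $g$ and $-\beta$ on $z$. The other two items put $-\beta$ on $g$, and put $\alpha$ on $x$ and on $y$, respectively. Unless $g$ is overloaded, choosing the selector forces both other items.

In either system, the items of a matching of size $q$ form a feasible set. Now let a set overload $j$ elements. Call a triple *good* if its selector is chosen and none of $x$, $y$ and $g$ (when present) is overloaded. Good triples are disjoint in $X\cup Y$. Every element of $Z$ that is not overloaded lies in a selected triple, and each overloaded element outside $Z$ spoils at most $B$ triples. Hence good triples cover at least $q-Bj$ elements of $Z$. Keeping one for each such element gives a matching, so $j\ge\gamma q/B$ in a no-instance.

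For the remaining cases, negate all amounts, and subtract from each cap the original load of the set of all items. A set overloads an element in the old system exactly when its complement does so in the new one. The coefficients stay bounded, since each element meets a bounded number of items. ∎

### 4.2 Embedding in a Scoring Vector

We use the candidates $U\cup\{c\}$ together with at least one further *dummy* candidate. The *lead* of a candidate is its score minus the score of $c$. The following device is standard (compare [15, Lemma 4.7]).

**Lemma 9.** *For each $u\in U$, let a target be given as a sum of differences $s_m(i)-s_m(j)$, with $J$ terms in total. In time polynomial in $m$, $J$ and $n$, we can construct sure voters that give each $u$ its target lead, and such that no dummy overtakes $c$ after any $n$ further ballots.*

*Proof.* Fix a dummy $z$. The $m$ cyclic shifts of a ranking give all candidates the same score. Start from a ranking with $z$ in position $i$ and $u$ in position $j$, and exchange these two candidates in that ballot only. This transfers $s_m(i)-s_m(j)$ points from $z$ to $u$.

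Perform the $J$ required transfers. Then transfer $s_m(1)-s_m(m)$ points from $z$ to each member of $U\cup\{c\}$, repeating this $J+n$ times. The leads in $U$ are unchanged, and every dummy now trails $c$ by at least $n(s_m(1)-s_m(m))$. ∎

A *window* is a set of consecutive positions. Its *width* is the difference between its highest and lowest scores.

**Theorem 10.** *Let a positional scoring rule have infinitely many nonsimple vectors, and restrict the probabilities to $\{1/2,1\}$.*

1. *If the rule is pure, then $\Pr[\mathrm{win}]$ is hard to approximate.*
2. *For any such rule, pure or not, there is no FPRAS unless a bounded-error randomized polynomial-time algorithm solves SAT on all inputs of infinitely many lengths.*

*Proof.* Given a 3DM instance, let $a=O(q)$ bound both $|U|+1$ and the number of items plus two, for all the systems above. We give a reduction, running in time polynomial in $m$, for any nonsimple $s=s_m$ with $m\ge(8a+1)a+4$.

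We will choose a window of $a$ positions, of width $\rho$, and one of two orientations.

- In the *positive* orientation, the reference position $j_0$ is the first position of the window. The *deviation* of position $j$ is $s(j)-s(j_0)$. An item is chosen when its voter attends.
- In the *negative* orientation, $j_0$ is the last position of the window. The deviation of $j$ is $s(j_0)-s(j)$. An item is chosen when its voter is absent.

In both orientations, positions in the window have deviations in $[-\rho,0]$.

Suppose that the amounts of a load system are the deviations of distinct positions outside the window. For each item, create a voter with probability $1/2$. Her ballot puts the elements of the item in those positions, $c$ in position $j_0$, and the rest of $U$ in the window. Dummies fill the other positions.

Let $A_u$ be the lead that these voters give to $u$ when no item is chosen. By Lemma 9, add sure voters that give $u$ the lead $-A_u-b_u$ and keep the dummies from overtaking $c$. For every chosen set, the final lead of $u$ lies in
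$$[\operatorname{load}(u)-b_u-a\rho,\ \operatorname{load}(u)-b_u]. \tag{3}$$
Thus $c$ wins exactly on the feasible sets, provided that every infeasible set overloads some element by more than $a\rho$. It remains to choose the window and the system.

*Case 1: $s(3)>s(m-2)$.* Positions $3,\dots,m-2$ contain $8a+1$ disjoint windows. The narrowest has width $\rho\le(s(3)-s(m-2))/(8a+1)$. The distances from its score range to $s(3)$ and to $s(m-2)$ have a positive sum, which is at least $8a\rho$. So, in one of the orientations, the first three or the last three positions have deviations
$$d_1\ge d_2\ge d_3>0,\qquad d_3\ge4a\rho. \tag{4}$$
If $d_3\ge\frac23d_1$, use Lemma 7(a). Otherwise, use Lemma 7(b) with $\alpha=d_1$ and $\beta=d_3$. Either way, every infeasible set overloads some element by at least $d_3/3>a\rho$.

*Case 2: $s(3)=s(m-2)$.* Take a window within positions $3,\dots,m-2$, so that $\rho=0$. At most two deviations are positive, and at most two are negative.

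- If two nonzero deviations have the same sign and different magnitudes, choose the orientation that makes them positive and use Lemma 7(b).
- If two have opposite signs and different magnitudes, use Lemma 8.
- Otherwise, all nonzero deviations have the same magnitude. Since $s$ is not simple, there are at least three of them, so both signs occur. Lemma 8 applies again.

In every case, $\Pr[\text{win}]$ is the number of feasible sets divided by a known power of two. So we can compute a positive threshold that is reached for a yes-instance and missed by a factor of at least $8^q$ for a no-instance.

For a pure rule, all sufficiently long vectors are nonsimple, and we take $m=(8a+1)a+4$. The election has size polynomial in $q$, which proves the first claim.

For the second claim, choose an increasing polynomial $r$ such that every $m\ge r(L)$ is large enough for the 3DM instances obtained from formulas of length $L$. On such a formula, search for a nonsimple $s_m$ with $r(L)\le m<r(L+1)$, and apply the reduction. The search succeeds for infinitely many $L$. ∎

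Theorems 3 and 10 give the dichotomy.

**Corollary 11.** *Assume that $\mathsf{NP}\ne\mathsf{RP}$. Under a pure positional scoring rule, $\Pr[\mathrm{win}]$ has an FPRAS if and only if, for all sufficiently large $m$, the rule is equivalent to plurality, veto, 2-approval, 2-veto or $R(1,1)$.*

## 5 Hardness under Uniform Attendance

In this section every voter has probability $1/2$. Computing $\Pr[\text{win}]$ then amounts to counting the *winning sets*, that is, the sets of voters for which $c$ wins. Lemma 9 is no longer available.

### 5.1 Positional Scoring Rules

**Theorem 12.** *Suppose that a positional scoring rule satisfies one of the following conditions.*

1. *For some fixed $k$ and all large $m$, we have $s_m(3)-s_m(k)\ge m^{-k}(s_m(3)-s_m(m))>0$.*
2. *For all large $m$, the vector $s_m$ is nonsimple and equivalent to $(\alpha_1,\dots,\alpha_f,0,\dots,0,-\beta_1,\dots,-\beta_\ell)$, where $f\ge1$, $\ell\ge0$ and the positive integers $\alpha_i,\beta_j$ are fixed.*

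*Then $\Pr[\mathrm{win}]$ is hard to approximate even when all probabilities are $1/2$.*

The first condition covers Borda, $k$-approval for $k\ge3$, and the Dowdall rule $(1,\frac12,\frac13,\dots)$. The second covers every $R(f,\ell)$ other than $R(1,1)$.

*Proof.* **First condition.** Take $a$ as in the proof of Theorem 10, and put $m=a^4$. Starting at position $k$, consider successive windows of $a$ positions. Let $\rho_j$ be the width of the $j$th window, and let $D_j>0$ be $s_m(3)$ minus its highest score.

If $4a\rho_j>D_j$, then $D_{j+1}\ge(1+1/(4a))D_j$. By assumption, $D_j$ grows by a factor of at most $m^k$ in total. Hence some window among the first $O(a^2\log m)$ positions satisfies (4) in the positive orientation.

Choose the system of Lemma 7 and its item voters as in Case 1 above. Add one or two *supporters*. If $T=d_1$, one supporter ranks $c$ first. Otherwise $T=2d_3$, and two supporters rank $c$ third. Supporters put all of $U$ in the window.

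In every ballot, fill the unused positions above the window with dummies that appear above the window in no other ballot. This takes $O(a^3\log m)$ dummies, so there are enough.

Measure all scores as deviations. The score of $c$ is at most $T$, with equality when all supporters attend. Every dummy has score at most $d_1\le T$. Each $u\in U$ has a score between $\operatorname{load}(u)-a\rho$ and $\operatorname{load}(u)$. Thus every winning set chooses a feasible set of items, and every feasible set wins together with all the supporters. The number of winning sets is between one and four times the number of feasible sets, so Lemma 7 gives hardness.

**Second condition.** If $f\ge3$, the first condition holds. If $\alpha_1>\alpha_f$, the preceding construction works with Lemma 7(b), the amounts $\alpha_1,\alpha_f$, a window of zeros starting at position $f+1$, and position $f$ in place of position three.

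So assume that $f\le2$ and that all positive entries equal $\alpha$. Since the vector is not simple, either some $\beta_j$ differs from $\alpha$, or all of them equal $\alpha$ and $f+\ell\ge3$. In both cases Lemma 8 supplies a system whose amounts are entries $\alpha$ and $-\beta$ of the vector, possibly with $\beta=\alpha$.

For each element $u$, write
$$\alpha-b_u=i_u\alpha-j_u\beta$$
with bounded nonnegative integers $i_u,j_u$. This is possible because adding $(\beta,\alpha)$ to $(i_u,j_u)$ does not change the right side.

We describe each voter by its prescribed nonzero scores. Its other nonzero positions are filled by fresh dummies, and all other candidates get zero. For a constant $N$ to be chosen, the voters are:

- one supporter, who gives $\alpha$ to $c$;
- one voter for each item, who gives the amounts of that item;
- for each $u$, $j_u$ voters who give $-\beta$ to $u$;
- for each $u$, $i_u$ *anchors*, each giving $\alpha$ to $u$ and $-\beta$ to a new candidate $z$ of its own;
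- for each such $z$, another $\alpha-1$ voters who give it $-\beta$, and $N$ *bonus voters* who give it $\alpha$.

The score of $c$ is at most $\alpha$. So, in a winning set, at most $\beta+1$ bonus voters of any $z$ attend, and at most $\beta$ attend if its anchor is absent. Let $R$ be the number of anchors, and let $C_j=\sum_{i\le j}\binom Ni$.

For a yes-instance, take a feasible set of items and all voters other than item voters and bonus voters. Each $z$ then allows $C_{\beta+1}$ choices of bonus voters. This gives at least $C_{\beta+1}^R$ winning sets.

Now consider a winning set for a no-instance. If all anchors of $u$ attend, then $\operatorname{load}(u)+i_u\alpha-j_u\beta\le\alpha$, so $u$ is not overloaded. By Lemma 8, at least $\gamma q/B$ anchors are therefore absent. There are $O(q)$ voters other than bonus voters, independently of $N$. Hence the number of winning sets is at most
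$$2^{O(q)}\,C_{\beta+1}^R\,(C_\beta/C_{\beta+1})^{\gamma q/B}.$$
The ratio $C_\beta/C_{\beta+1}$ tends to zero as $N$ grows. A sufficiently large constant $N$ therefore gives a gap of $2^q$. ∎

### 5.2 Condorcet and Its Extensions

The next reduction uses caterpillar group-separable profiles, whose use in hardness proofs for control is due to Faliszewski, Karpov and Obraztsova [13].

**Theorem 13.** *Under the Condorcet rule and under every weak-Condorcet consistent rule, $\Pr[\mathrm{win}]$ is hard to approximate even when all probabilities are $1/2$.*

*Proof.* Take the system of Lemma 7(a) with all amounts equal to one. The opponents of $c$ are the elements of $U$ and a new candidate $z$, in some fixed order. For a set $A$ of opponents, the *ballot of $A$* lists $A$ in increasing order, then $c$, and then the other opponents in decreasing order.

In such a ballot, an opponent $u$ is either above all later opponents and $c$, or below all of them. Hence, for any attendance, $u$ has the same majority margin $M_u$ against each of these candidates. If some $M_u$ is positive, the first such $u$ is a weak Condorcet winner and $c$ is not. Otherwise, $c$ is a weak Condorcet winner. So $c$ wins under a weak-Condorcet consistent rule exactly when all $M_u\le0$. It wins under Condorcet exactly when all $M_u\le-1$.

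For each item, create the ballot of its three elements together with $z$. Add $q$ ballots of $U$ and $h$ ballots of $\emptyset$, where $h=2$ for Condorcet and $h=1$ otherwise. If $i$, $j$ and $h'$ voters of these three kinds attend, then
$$M_z=i-j-h',\qquad M_u=2\operatorname{load}(u)-i+j-h'\quad(u\in U).$$

Adding the two equations shows that $c$ wins only if every load is at most one. Conversely, a nonempty feasible set has $1\le i\le q$, and it makes $c$ win when $j=i-1$ and $h'=h$. Thus a yes-instance gives at least $K$ winning sets, while a no-instance gives at most $2^{q+2}8^{-q}K$. ∎

## 6 Approximate Losing Probability

Under scoring rules and under Condorcet, losing is a union of events that are each described by one linear inequality. The FPRAS of [17] rests on this fact. Under Maximin, an opponent may have to satisfy many inequalities at once in order to overtake $c$.

**Theorem 14.** *Under Maximin, $\Pr[\mathrm{lose}]$ is hard to approximate even when all probabilities are $1/2$.*

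*Proof.* Let $G$ be the graph whose vertices are the items of Lemma 7(a), with two items adjacent when they share an element. It has $h=O(q)$ vertices. Its vertex covers are the complements of the feasible sets.

The candidates are $c$, $d$, $e$, and a candidate $f_j$ for each edge $j$ of $G$. Let $F$ list the candidates $f_j$ in a fixed order, and put $t=150(h+4)$. Create four groups of *background* voters:
$$3t\times(e,c,F,d),\qquad 3t\times(F,d,e,c),\qquad 2t\times(c,d,e,F),\qquad 2t\times(d,c,F,e).$$
For each vertex $v$, add a voter who ranks first the $f_j$ with $v\notin j$, then $d$, then the remaining $f_j$, then $e$, and finally $c$.

Let $A_1,\dots,A_4$ be the numbers of attending voters in the four groups. The background contributes the following pairwise counts.

| Count | Contribution | Mean |
|---|---|---|
| $N(c,e)$ and every $N(d,f_j)$ | $A_3+A_4$ | $2t$ |
| $N(c,d)$; $N(d,c)$ | $A_1+A_3$; $A_2+A_4$ | $2.5t$ |
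| $N(c,f_j)$; $N(d,e)$ | $A_1+A_3+A_4$; $A_2+A_3+A_4$ | $3.5t$ |
| $N(e,d)$; $N(f_j,c)$ | $A_1$; $A_2$ | $1.5t$ |

By Hoeffding's inequality, every $A_i$ is within $t/10$ of its mean, except with probability at most $8e^{-t/150}<2^{-h-2}$. Assume this event, and let $I$ be the set of attending vertex voters. They add at most $h<t/20$ to any count, and nothing to $N(c,e)$.

The Maximin scores of $c$ and $d$ are then determined by the first row of the table. They equal
$$A_3+A_4\qquad\text{and}\qquad A_3+A_4+\min_j|I\cap j|,$$
respectively. By the last row, every other candidate has a lower score than $c$. Therefore $c$ loses exactly when $I$ is a vertex cover.

It follows that $2^h\Pr[\text{lose}]$ is within $1/4$ of the number of vertex covers, which is at least one. Lemma 7 gives a gap of $\Omega(8^q)$. ∎

## 7 Conclusions

Assuming $\mathsf{NP}\ne\mathsf{RP}$, exactly five pure scoring rules admit an FPRAS for the probability of winning, up to equivalence for large $m$. Their tractability comes from one property: a change in one candidate's score can be passed on to at most one other candidate. Every other sufficiently long scoring vector encodes 3-dimensional matching. For many rules the hardness needs no sure voters, and under Maximin it extends to the probability of losing.

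Our results for uniform attendance do not cover rules that only penalize the last few positions, such as $k$-veto for $k\ge3$. Another direction is the model of Wojtas and Faliszewski [25], where the number of added voters is bounded. Theorem 10 carries over to that counting problem, but Theorem 3 does not address the additional constraint. It would also be interesting to find a similar classification for uncertain preferences [10], and for other forms of control under Maximin and Copeland [11, 12].

## References

1. Y. Alimohammadi, N. Anari, K. Shiragur, T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. STOC 2021.
2. Y. Bachrach, N. Betzler, P. Faliszewski. Probabilistic possible winner determination. AAAI 2010.
3. D. Baumeister, J. Rothe. Taking the final step to a full dichotomy of the possible winner problem in pure scoring rules. *Inf. Process. Lett.*, 2012.
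4. N. Betzler, B. Dorn. Towards a dichotomy for the possible winner problem in elections based on scoring rules. *J. Comput. Syst. Sci.*, 2010.
5. P. Caputo. On the spectral gap of the Kac walk and other binary collision processes. *ALEA*, 2008.
6. E. Carlen, M. Carvalho, M. Loss. Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Math.*, 2003.
7. X. Chen, Z. Chen, X. Zhang. Degree-free spectral independence for log-concave Holant measures. arXiv:2609.18835, 2026.
8. X. Chen, K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.
9. Z. Chen, Y. Gu. Fast sampling of $b$-matchings and $b$-edge covers. SODA 2024.
10. B. Kenig, B. Kimelfeld. Approximate inference of outcomes in probabilistic elections. AAAI 2019.
11. P. Faliszewski, E. Hemaspaandra, L. Hemaspaandra. Multimode control attacks on elections. *J. Artif. Intell. Res.*, 2011.
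12. P. Faliszewski, E. Hemaspaandra, L. Hemaspaandra, J. Rothe. Llull and Copeland voting computationally resist bribery and constructive control. *J. Artif. Intell. Res.*, 2009.
13. P. Faliszewski, A. Karpov, S. Obraztsova. The complexity of election problems with group-separable preferences. IJCAI 2020.
14. N. Hazon, Y. Aumann, S. Kraus, M. Wooldridge. On the evaluation of election outcomes under uncertainty. *Artif. Intell.*, 2012.
15. E. Hemaspaandra, L. Hemaspaandra, H. Schnoor. A control dichotomy for pure scoring rules. AAAI 2014; arXiv:1404.4560.
16. L. Huang, P. Lu, C. Zhang. Canonical paths for MCMC: from art to science. SODA 2016.
17. A. Imber, B. Kimelfeld. Probabilistic inference of winners in elections by independent random voters. arXiv:2101.12524, 2021.
18. M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 2004.
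19. M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theor. Comput. Sci.*, 1986.
20. T. Miao, Y. Yin. Sampling matchings in near-linear time. arXiv:2609.21936, 2026.
21. OpenAI. A fully polynomial randomized approximation scheme for perfect matchings in general graphs. Preprint, github.com/openai/math, 2026.
22. OpenAI. An FPRAS for cell-bounded contingency tables. Preprint, github.com/openai/math, 2026.
23. E. Petrank. The hardness of approximation: gap location. *Comput. Complexity*, 1994.
24. W. T. Tutte. A short proof of the factor theorem for finite graphs. *Canad. J. Math.*, 1954.
25. K. Wojtas, P. Faliszewski. Possible winners in noisy elections. AAAI 2012.
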